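# The Price of Temporal Dependence in Estimating Structured Transition Matrices of High-dimensional Vector Autoregressive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case cost of estimating a structured transition matrix from one trajectory of a Gaussian vector autoregressive (VAR) model instead of from independent samples. The structure is a known set of Frobenius diameter at most one and metric entropy at most $H$. The dimension is unrestricted and the noise covariance is well conditioned. For stationary trajectories of length $n$ with covariance at most $\tau I$, the minimax Frobenius error on the worst such set has order
$$\inf_{\epsilon}\Big\{\epsilon+\sqrt{H(\epsilon)/n}\Big\}+\inf_{\delta}\Big\{\tau\delta^2+H(\delta)/n\Big\},$$
truncated at one. The first term is the rate for independent samples. The error of constrained least squares can be as large as the square root of the second term. Our optimal estimator is not computationally efficient.

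For contractions started at zero and $H(\delta)\asymp\delta^{-p}$, this estimator attains the independent-sample rate when $p\le1$ and is consistent when $p<2$, with no stability margin. For a large absolute constant $p$, however, no estimator is consistent uniformly in the dimension, even on convex sets of strict contractions with identity noise covariance. If the powers of the transition matrix may grow linearly, the same failure occurs on convex sets of bounded Gaussian width.

## 1 Introduction

When a VAR model has far more parameters than observations, its transition matrix can be estimated only by using prior structure. With independent samples, the value of such structure is governed by its metric entropy [10, 12]. For time series, the basic question is how much of this theory survives temporal dependence.

Two lines of work address this question. The first treats structured matrices under a stability margin. It covers sparse matrices [2], general norms [3] and convex constraints [4]. Lv, Cui and Liu [1] analyze projected gradient descent in this setting and compare its sample requirement with that of independent samples. Their comparison hides the condition number of the spectral density, which diverges as the margin vanishes.

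The second line shows that the margin is unnecessary for unstructured or linearly restricted matrices [5–7]. This is known as *learning without mixing*. Tyagi and Efimov [4] remark that extending it to general convex sets seems particularly difficult.

In this paper, we first find the minimax rate for stationary trajectories, in the worst case over sets with any given entropy bound. Dependence acts like contamination. A trajectory can be converted into regression samples that behave, for our tests, like independent ones with a fraction $b_n$ of outliers, where $b_n$ bounds the squared error of one-step prediction. The price of dependence is an additive term $b_n$, and we prove that this price must be paid. Constrained least squares, the program solved in [1], can pay $\sqrt{b_n}$.

We then consider trajectories started at zero, as in [5]. Learning without mixing extends to every set of contractions with entropy $o(\delta^{-2})$, but not to every set of polynomial entropy. We construct convex sets of strict contractions, with one fixed polynomial entropy bound, on which a single entry cannot be estimated uniformly in the dimension. Independent samples, or any fixed stability margin, give a polynomial rate on the same sets.

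## 2 Problem formulation

We observe $x_0,\dots,x_n\in\mathbb R^d$, $n\ge2$, generated by
$$x_{t+1}=\Gamma_\star x_t+e_{t+1},\qquad e_t\overset{iid}{\sim}\mathcal N(0,\Sigma_e),\tag{1}$$
where $x_0$ is independent of $e_1,e_2,\dots$. Our $\Gamma_\star$ is the transpose of the matrix in [1]. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Constants $c,C>0$ may change from line to line.

**Assumption 1** (Noise). *The possibly unknown noise covariance satisfies $\kappa^{-1}I\preceq\Sigma_e\preceq I$.*

**Assumption 2** (Variance). *We have $\frac1n\sum_{t<n}\mathbb E\,x_tx_t^T\preceq\tau I$, where $\tau\ge4$.*

For a stationary trajectory with covariance $\Sigma_x$, Assumption 2 reads $\Sigma_x\preceq\tau I$. It holds whenever $\tau$ is at least the quantity $\kappa_{\max}$ of [1].

**Assumption 3** (Structure). *The matrix $\Gamma_\star$ lies in a known set $\mathcal K$ of Frobenius diameter at most one. For every $\delta>0$, this set has a Frobenius $\delta$-net $\mathcal N_\delta\subset\mathcal K$ with $\log|\mathcal N_\delta|\le H(\delta)$. Here $H:(0,\infty)\to[4,\infty)$ is nonincreasing.*

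Our results involve the two rates
$$r_n=\inf_{\epsilon>0}\Big\{\epsilon+\sqrt{\frac{H(\epsilon)}n}\Big\},\qquad b_n=\inf_{\delta>0}\Big\{\tau\delta^2+\frac{H(\delta)}n\Big\}.\tag{2}$$
The first is the classical rate for $n$ independent regression samples with isotropic design.

## 3 Structured transition matrices estimation from a stationary trajectory

Algorithm 1 subtracts an online forecast from the next two states and treats the two residuals as a regression pair. It then compares candidates by sign tests.

---

**Algorithm 1** Sign tests on forecast residuals

**Input:** Nets $\mathcal N_\delta$ and $\mathcal N_\epsilon$, and $m=\lfloor n/2\rfloor$.

**For** $i=1,\dots,m$:

1. Draw $B_i\in\mathcal N_\delta$ with probability $\mu_i(B)\propto\exp\big(-\frac18\sum_{t<2i-2}\|x_{t+1}-Bx_t\|^2\big)$.
2. Set $v_i=x_{2i-1}-B_ix_{2i-2}$ and $y_i=x_{2i}-B_i^2x_{2i-2}$.

**Output:** $\hat\Gamma\in\arg\min_{B\in\mathcal N_\epsilon}\max_{B'\in\mathcal N_\epsilon}T(B,B')$, where
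$$T(B,B')=\frac1m\sum_{i=1}^m\operatorname{sign}\langle y_i-Bv_i,(B'-B)v_i\rangle,\qquad\operatorname{sign}0=0.$$

---

**Theorem 1.** *Consider the model (1), stationary or not, under Assumptions 1–3. Choose $\epsilon$ and $\delta$ to attain the infima in (2) within a factor of two. Then Algorithm 1 satisfies*
$$\mathbb E\|\hat\Gamma-\Gamma_\star\|_F\le C_\kappa(r_n+b_n),$$
*where $C_\kappa$ depends only on $\kappa$.*

**Theorem 2.** *For every $H$, $\tau$ and $n$ as above, there are a dimension $d$ and a finite set $\mathcal K$ of stable matrices with the following properties. The set satisfies Assumption 3. The stationary process of each member, with $\Sigma_e=I$, satisfies Assumption 2. From a stationary trajectory,*
$$\inf_{\hat\Gamma}\max_{\Gamma_\star\in\mathcal K}\mathbb E\|\hat\Gamma-\Gamma_\star\|_F\ge c\min\{1,r_n+b_n\},$$
*where $c$ is an absolute constant.*

The next result shows that least squares does not attain this rate.

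**Theorem 3.** *For every $H$, $\tau$ and $n$, there are a finite set $\mathcal K$ and a stationary model with $\Sigma_e=I$ satisfying Assumptions 1–3 for which the following holds. Every minimizer $\hat\Gamma_{\rm LS}$ of $\sum_t\|x_{t+1}-\Gamma x_t\|^2$, over $\mathcal K$ or over its convex hull, obeys*
$$\mathbb E\|\hat\Gamma_{\rm LS}-\Gamma_\star\|_F\ge c\min\{1,\sqrt{b_n}\}.$$

**Corollary 1.** *Consider stationary trajectories under Assumptions 1 and 2, with $\kappa$ fixed. All rates below are truncated at one.*

*(a) On the worst set satisfying Assumption 3 with $H(\delta)=4+\delta^{-p}$, the minimax error has order*
$$n^{-\frac1{p+2}}+\tau^{\frac p{p+2}}\,n^{-\frac2{p+2}}.$$

*(b) Let $w\ge1$. On the worst convex set of diameter at most one and Gaussian width at most $Cw$, the minimax error has order*
$$(w^2/n)^{1/4}+w\sqrt{\tau/n}.$$
*On some such set, least squares has error at least $c(\tau w^2/n)^{1/4}$.*

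**Remark 1** (Sharpness). Theorems 1 and 2 match for every $H$, with no logarithmic gap and no burn-in condition. They describe the worst set with a given entropy, so a particular set may be easier. The dimension in the lower bounds may be exponentially large. Algorithm 1 enumerates nets, and we make no computational claim.

**Remark 2** (Impact of correlated samples). In Corollary 1(a), dependence costs only a constant factor as long as $\tau\lesssim n^{1/p}$. It makes consistent estimation impossible once $\tau\gtrsim n^{2/p}$. At $\tau=n^{1/p}$, the error of least squares can be the square root of the optimal error.

**Remark 3** (Comparison with related works). The bounds in [1–4] concern least squares and depend polynomially on stability parameters. Bounds in terms of descent cones are local and are not subsumed by ours. Ziemann, Sandberg and Matni [8] give entropy bounds for least squares on one trajectory. Ziemann and Tu [9] show, under hypercontractivity, that mixing affects its prediction error only through a burn-in time. We know of no earlier matching bounds for the parameter error under a general entropy condition.

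Several ingredients are classical:

- The forecast is a tempered Bayesian mixture [10, 11].
- The selection step is a robust minimum-distance method [12, 13].
- Regression on estimated innovations appears in [14].
- Quadratic dependence on a nuisance error, and lower bounds by hidden confounding, are familiar from semiparametric and high-dimensional inference [15–17].
- Our mixture calculations use the second-moment method [18].

## 4 Structured transition matrices estimation from a trajectory started at zero

Theorem 2 exploits states that are already large at time zero. If $x_0=0$ and $\|\Gamma_\star\|\le1$, the variance at time $t$ is at most $t$. One can then hope for a guarantee with no stability parameter at all.

**Corollary 2.** *Suppose Assumptions 1 and 3 hold, $x_0=0$, and $\|\Gamma_\star^k\|\le2(k+1)^\alpha$ for all $k$, where $\alpha\ge0$. If $H(\delta)=4+C_0\delta^{-p}$, then Algorithm 1 with $\tau=4n^{2\alpha+1}$ satisfies*
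$$\mathbb E\|\hat\Gamma-\Gamma_\star\|_F\le C_{\kappa,p,C_0}\Big(n^{-\frac1{p+2}}+n^{-\frac{2-(2\alpha+1)p}{p+2}}\Big).$$
*If $\alpha=0$, the condition $H(\delta)=o(\delta^{-2})$ already suffices for consistency uniformly in $d$.*

Thus contractions can be learned at the independent-sample rate when $p\le1$, and at a polynomial rate when $p<2$. Some restriction on $p$ is necessary.

**Theorem 4.** *There are absolute constants $C,c>0$ with the following property. For every $n$, there are a dimension $d$ and a convex set $\mathcal K\subset\{\Gamma:\|\Gamma\|<1\}$ satisfying Assumption 3 with $H(\delta)=4+C\delta^{-900}$ such that, for $x_0=0$ and $\Sigma_e=I$,*
$$\inf_{\hat\Gamma}\sup_{\Gamma_\star\in\mathcal K}\mathbb E\,\big|\hat\Gamma_{21}-(\Gamma_\star)_{21}\big|\ge c.$$

Marginal stability also permits polynomial growth of $\|\Gamma^k\|$. In that case much smaller sets are already unlearnable.

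**Theorem 5.** *Let $\alpha>0$ and $p>1/\alpha$. There are $C,c>0$, depending only on $\alpha$ and $p$, with the following property. For every $n$, there is a convex set $\mathcal K$ of nilpotent matrices, in some dimension, with $\|\Gamma^k\|\le2(k+1)^\alpha$ for all $k$. It satisfies Assumption 3 with $H(\delta)=4+C\delta^{-p}$, and its minimax error for $x_0=0$ and $\Sigma_e=I$ is at least $c$.*

**Remark 4** (Related works). For $\alpha=1$ and $1<p<2$, the sets in Theorem 5 have bounded Gaussian width, by Dudley's inequality [20]. Hence no dimension-free guarantee in terms of the width of $\mathcal K$ alone extends to the marginally stable setting raised in [4], whatever the estimator. Theorems 4 and 5 do not conflict with [5–7], whose bounds grow with the number of parameters.

**Remark 5** (Mechanism). A tiny unknown coefficient on a slow subsystem acts as noise until it is learned. Theorem 5 adds such noise to a response. For contractions this noise grows too slowly, so Theorem 4 uses it as measurement error on both response and predictor. Each slow subsystem is then protected from being learned by a still slower one.

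**Remark 6** (Open range). The exponent 900 is not optimized. For contractions, we prove only that the critical exponent lies in $[2,900]$.

# Supplementary Material

We use the inequalities of Pinsker and Fano, the bound $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, and Le Cam's method [19]. The last says the following. Suppose an entry takes two fixed values at distance $2a$ under two priors, and the resulting laws of the data satisfy $\mathrm{TV}\le1/2$. Then the minimax absolute error for that entry is at least $a/4$.

## A Proof of main theorems

### A.1 Proof of Theorem 1

Let $\mathcal G_i$ be the $\sigma$-field generated by $x_0,\dots,x_{2i-2}$ and $B_1,\dots,B_i$. Define the $\mathcal G_i$-measurable quantities
$$p_i=(\Gamma_\star-B_i)x_{2i-2},\qquad q_i=(\Gamma_\star-B_i)B_ix_{2i-2},\qquad\beta_i=\min\{1,\|p_i\|^2+\|q_i\|^2\}.$$
Substituting (1) into the definitions of $v_i$ and $y_i$ gives
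$$v_i=e_{2i-1}+p_i,\qquad y_i-\Gamma_\star v_i=e_{2i}+q_i.\tag{3}$$

**Lemma 1.** *Under Assumptions 1–3, $\sum_{i\le m}\mathbb E\beta_i\le108\,(H(\delta)+n\tau\delta^2)$.*

Let $P_\Gamma$ be the law of $(e,\Gamma e+e')$, where $e,e'$ are independent $\mathcal N(0,\Sigma_e)$ vectors. Write $\psi_{B,B'}(v,y)=\operatorname{sign}\langle y-Bv,(B'-B)v\rangle$.

**The shifts in (3) have only a second-order effect.** Each $\psi=\psi_{B,B'}$ satisfies $\psi(-v,-y)=\psi(v,y)$. Its conditional mean is therefore unchanged if $(p_i,q_i)$ is multiplied by a uniform random sign.

The resulting Gaussian mixture has $\chi^2$-divergence $\cosh s-1$ from $P_{\Gamma_\star}$, where $s=p_i^T\Sigma_e^{-1}p_i+q_i^T\Sigma_e^{-1}q_i$. Since $\cosh s-1\le s^2$ for $s\le1$,
$$\big|\mathbb E[\psi(v_i,y_i)\mid\mathcal G_i]-P_{\Gamma_\star}\psi\big|\le2\min\{1,s\}\le2\kappa\beta_i.\tag{4}$$

Choose $\bar\Gamma\in\mathcal N_\epsilon$ within distance $\epsilon$ of $\Gamma_\star$. Then $\mathrm{KL}(P_{\Gamma_\star}\|P_{\bar\Gamma})\le\kappa\epsilon^2/2$, so $|P_{\Gamma_\star}\psi-P_{\bar\Gamma}\psi|\le\sqrt\kappa\,\epsilon$. Put
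$$Z=\max_{B,B'\in\mathcal N_\epsilon}|T(B,B')-P_{\bar\Gamma}\psi_{B,B'}|.$$
The Azuma–Hoeffding inequality, a union bound, (4) and Lemma 1 give
$$\mathbb EZ\le C\sqrt{H(\epsilon)/n}+\sqrt\kappa\,\epsilon+C\kappa\big(\tau\delta^2+H(\delta)/n\big).\tag{5}$$

**The tests separate the candidates.** By the symmetry of $e'$, we have $P_{\bar\Gamma}\psi_{\bar\Gamma,B'}=0$ for every $B'$.

For $B\ne\bar\Gamma$, put $g=(\bar\Gamma-B)e$, and let $\Phi$ be the standard normal distribution function. Since $\Sigma_e\preceq I$,
$$P_{\bar\Gamma}\psi_{B,\bar\Gamma}=\mathbb E\operatorname{sign}\big(\|g\|^2+\langle e',g\rangle\big)\ge\mathbb E\big[2\Phi(\|g\|)-1\big]\ge c_\kappa\|B-\bar\Gamma\|_F.$$
The last step is the Paley–Zygmund inequality. It uses $\mathbb E\|g\|^2\ge\|B-\bar\Gamma\|_F^2/\kappa$, $\mathbb E\|g\|^4\le3(\mathbb E\|g\|^2)^2$ and $\|B-\bar\Gamma\|_F\le1$. By the definition of $\hat\Gamma$,
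$$c_\kappa\|\hat\Gamma-\bar\Gamma\|_F-Z\le T(\hat\Gamma,\bar\Gamma)\le\max_{B'}T(\bar\Gamma,B')\le Z.$$
Together with (5), this proves the theorem. ∎

### A.2 Proof of Theorem 2

A *register* of length $\ell$ consists of coordinates $z(1),\dots,z(\ell)$ that evolve as
$$z_{t+1}(1)=e_{t+1}(1),\qquad z_{t+1}(k+1)=c_kz_t(k)+e_{t+1}(k+1).$$
The factors $c_k$ equal one unless stated otherwise. The variable $z_t(k)$ depends only on the noise along its *line* $\{(t-i,k-i):i\ge0\}$, and distinct lines are independent. In particular, the *outputs* $z_t(\ell)$ are independent over time. With unit factors, their stationary variance is $\ell$.

The following lemma says when the dependence of an observation on a few registers, hidden among many, is undetectable.

**Lemma 2.** *Let $(Y,\xi)$ be centered, jointly Gaussian and nondegenerate, with mutual information $\mathcal I$. Suppose $\xi\in\mathbb R^{M\times L}$ has i.i.d. rows. Let $R'\in\mathbb R^{D\times L}$ be independent of $(Y,\xi)$, with i.i.d. rows of the same law. For $U\in\mathbb R^{M\times D}$ with orthonormal rows, let $P_U$ be the law of*
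$$\big(Y,\;U^T\xi+(I-U^TU)R'\big),$$
*and let $Q$ be the law of $(Y,R')$.*

*(i) If $M=1$ and $U$ is a uniformly random coordinate vector, then $\chi^2(\mathbb EP_U\|Q)\le e^{2\mathcal I}/D$.*

*(ii) If $U$ is Haar distributed and $\theta=2\mathcal IM/\sqrt D\le1$, then $\chi^2(\mathbb EP_U\|Q)\le3\theta$.*

It suffices to construct one set for each of the two rates.

**The rate $r_n$.** Let $r=\min\{r_n,1\}$ and $\rho=r/2$. By (2), $H(\rho)\ge nr^2/4$. Take $D=\lfloor e^{H(\rho)}\rfloor$ white-noise coordinates and one further coordinate $y$. Let $\Gamma_k$ feed the $k$th white-noise coordinate into $y$ with coefficient $a=r/8$.

These $D$ matrices are at mutual distance $\sqrt2a\le\rho$, so Assumption 3 holds. They have a common stationary covariance, which is at most $2I$. Their trajectory laws have pairwise divergence $na^2\le\frac14\log D$. Fano's inequality gives an error of at least $cr$.

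**The rate $b_n$.** Put
$$b=\min\{b_n,1\},\qquad\rho=\sqrt{b/(2\tau)}.$$
By (2),
$$H(\rho)\ge nb/2.\tag{6}$$
Set $\ell=\lfloor\tau\rfloor-3\ge\tau/5$, $a=b/200$, $\gamma=\sqrt{a/\ell}$ and $D=\lfloor e^{H(\rho)}/2\rfloor$. The state consists of registers $z^1,\dots,z^D$ of length $\ell+1$ and two coordinates $u,y$. For $s=\pm1$ and $k\le D$, define the nilpotent matrix $\Gamma_{s,k}$ by
$$u_{t+1}=\gamma z^k_t(\ell)+e^u_{t+1},\qquad y_{t+1}=s\big[au_t-\gamma(1+a)z^k_t(\ell+1)\big]+e^y_{t+1}.$$

For each $s$, these matrices form a cluster of diameter at most $\sqrt{10}\gamma\le\rho$. There are at most $e^{H(\rho)}$ matrices in all, and their overall diameter is at most one. Hence Assumption 3 holds.

Write $\zeta=z^k_{t-1}(\ell)$ and $z^k_t(\ell+1)=\zeta+e^z$. Then
$$u_t=\gamma\zeta+e^u_t,\qquad y_{t+1}=s\big[ae^u_t-\gamma\zeta-\gamma(1+a)e^z\big]+e^y_{t+1}.$$
The pairs $(u_t,y_{t+1})$ are independent over $t$. Their variances are at most $1+a$ and $1+6a$, and they do not depend on $s$. Their covariance is $s(a-\gamma^2\ell)=0$. Thus **the law of the process $(u,y)$ depends on neither $s$ nor $k$**.

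The stationary covariance is diagonal except for the block of $(u_t,z_t^k(\ell+1))$, whose trace is at most $\ell+3\le\tau$. So Assumption 2 holds.

Given the whole register $z^k$, the covariance of each pair has determinant one. The observed path of $(u,y)$ is contained in $n+2$ pairs. By (6), its mutual information $\mathcal I$ with the observed path of $z^k$ satisfies
$$2\mathcal I\le7a(n+2)\le H(\rho)/4.$$

Choose $k$ uniformly. By Lemma 2(i), the mixtures for $s=1$ and $s=-1$ both have $\chi^2$-divergence at most $4e^{-3H(\rho)/4}<1/4$ from the same product law. They are therefore within total variation $1/2$ of each other. The coefficient from $u$ to $y$ equals $sa$, so the error is at least $a/4$. ∎

### A.3 Proof of Theorem 3

Keep $b$ and $\rho$ as in (6), and note that $2\le nb\le n$. Let $\Gamma_\star$ consist of two white-noise coordinates $u,y$ and $D=\lceil e^{nb/8}\rceil$ registers of length $\ell=\lfloor\tau\rfloor$. Put $a=c_1\sqrt b$, with $c_1$ a small absolute constant.

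Obtain $\Gamma_k$ from $\Gamma_\star$ by feeding $au_t+az_t^k(\ell)/\sqrt\ell$ into $y_{t+1}$. The matrices $\Gamma_k$ form a cluster of diameter at most $\rho$, and $D+1\le e^{H(\rho)}$. Thus $\mathcal K=\{\Gamma_\star,\Gamma_1,\dots,\Gamma_D\}$ satisfies Assumption 3.

The least-squares objective at $\Gamma_k$, minus its value at $\Gamma_\star$, equals
$$a^2\|g_0+g_k\|^2-2a\langle\xi,g_0+g_k\rangle,$$
where $\xi,g_0,\dots,g_D$ are independent $\mathcal N(0,I_n)$ vectors. Let $k^*\in\{1,\dots,D\}$ maximize $\langle\xi,g_k\rangle$.

Given $\xi$, the components of the $g_k$ along $\xi$ are independent standard normals, independent of the orthogonal components. Also $\log D\asymp nb$. So, with probability at least an absolute constant,
$$cn\sqrt b\le\langle\xi,g_0+g_{k^*}\rangle\le Cn\sqrt b,\qquad\|g_0+g_{k^*}\|^2\le Cn.$$

On this event, and for small $c_1$, the excess objective at $\Gamma_{k^*}$ is at most $-can\sqrt b$. A convex combination with total weight $\lambda$ on $\Gamma_1,\dots,\Gamma_D$ has excess objective at least $-2C\lambda an\sqrt b$. Every minimizer therefore has $\lambda\ge c/(2C)$, and its error is at least $\lambda a$. ∎

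### A.4 Proof of Theorem 4

**Construction.** Let $N$ be a large absolute integer. For $j\ge1$, put
$$N_j=N^{20^{j-1}},\qquad\delta_j=N_j^{-1},\qquad\ell_j=N_j^{86},\qquad D_j=N_j^{814}.$$
Given $n$, choose $J$ such that $n\sum_{k>J}\delta_k^2\le1$. The state has blocks $0,\dots,J$.

- Block $0$ has dimension $m_0=\ell_0=2$ and matrix $S_0=\begin{pmatrix}0&0\\a&0\end{pmatrix}$. Here $a=\pm a_0$, and $a_0$ is a small constant fixed at the end.
- Block $j\ge1$ has $D_j$ registers of length $\ell_j$, so its dimension is $m_j=N_j^{900}$. All register factors equal $1-1/\ell_j$, except the last, which equals $1/2$. Call its matrix $S_j$, and let $E_j$ extract its $D_j$ outputs.

Put $M_j=m_0+\dots+m_j$ and $\pi_j=2^{-j-1}/m_j$. For $j\ge1$,
$$M_{j-1}\le2N_j^{45},\qquad\pi_{j-1}^{-1}\le N_j^{46},\qquad\pi_j^{-1}\le N_j^{901}.\tag{7}$$

Let $U_j\in\mathbb R^{M_{j-1}\times D_j}$ be independent Haar matrices with orthonormal rows. Let $\Lambda_j$ be the diagonal matrix that equals $\delta_j\sqrt{\pi_i}$ on block $i<j$, so that $\|\Lambda_j\|_F\le\delta_j$. Put $G_j=\Lambda_jU_jE_j$, and define
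$$\Gamma_0=S_0,\qquad\Gamma_j=\begin{pmatrix}\Gamma_{j-1}&G_jS_j-\Gamma_{j-1}G_j\\0&S_j\end{pmatrix}.$$
Our two priors are the laws of $\Gamma_J$ for $a=\pm a_0$. Note that $(\Gamma_J)_{21}=a$.

**Step 1: each $\Gamma_j$ is a strict contraction.** By induction, $\Gamma_j=PSP^{-1}$. Here $S=\operatorname{diag}(S_0,\dots,S_j)$, $P=I+G$, and $G$ is the sum of $G_1,\dots,G_j$ padded with zeros. In particular, $\Gamma_j^{\ell_j}=0$.

For $v\ne0$, let $\mathcal D=\|v\|^2-\|Sv\|^2>0$. For $f\in\{v,Sv\}$ with blocks $f^i$, the choice of factors gives
$$\sum_i\|f^i\|^2/\ell_i\le\mathcal D,\qquad\sum_{k\ge1}\|E_kf^k\|^2\le\mathcal D.$$
Let $\bar\delta^2=\sum_k\delta_k^2$. By Cauchy–Schwarz, $\|(Gf)^i\|\le\bar\delta\sqrt{\pi_i\mathcal D}$. Since $\sum_i\pi_i\ell_i\le1$, it follows that $|\langle f,Gf\rangle|\le\bar\delta\mathcal D$ and $\|Gf\|^2\le\bar\delta^2\mathcal D$. For large $N$,
$$\|Pv\|^2-\|PSv\|^2\ge(1-4\bar\delta-\bar\delta^2)\mathcal D>0.$$
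Hence $\|\Gamma_j\|<1$.

**Step 2: the set $\mathcal K$.** Let $\mathcal K$ consist of all strict contractions of the form $\operatorname{diag}(S_0,\dots,S_J)+\sum_j\Delta_j$, where $|a|\le a_0$ and $\|\Delta_j\|_F\le2\delta_j$. Each $\Delta_j$ is supported on the rows of the blocks before $j$ and on the columns of the last two register positions in block $j$. This set is convex and supports both priors. Its diameter is at most one.

To cover $\mathcal K$ at radius $r\le1$, discard all $\Delta_j$ with $\delta_j\le r/20$. This changes a matrix by at most $r/6$. Level $j$ has $2M_{j-1}D_j\le4N_j^{859}$ parameters, so at most $Cr^{-859}$ parameters remain. A volume bound gives entropy at most $Cr^{-900}$, uniformly in $J$.

**Step 3: removing a block leaves independent noise.** We use auxiliary observation models on blocks $0,\dots,j$:
$$X_t=\Gamma_jX_{t-1}+e_t+\phi_t,\qquad Y_t=X_t-\phi_t+w_t,\qquad X_0=0.\tag{8}$$
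Only $Y_1,\dots,Y_n$ is observed. We require the following.

- All entries of $e,\phi,w$ are independent centered Gaussians, independent of $U_1,\dots,U_j$.
- Their variances depend only on the time and the block, and not on $a$.
- Entries of $e$ have variance one. In block $i$, each entry of $\phi_t$ and $w_t$ satisfies
$$\operatorname{Var}\phi_t\le2\pi_i\sum_{k=j+1}^J\delta_k^2\le1,\qquad\operatorname{Var}w_t\ge\frac{\pi_i}{64}\sum_{k=j+1}^J\delta_k^2\big(\min\{t,\ell_k\}-1\big).\tag{9}$$

For $j=J$ and $\phi=w=0$, this is the actual trajectory.

Consider such a model at level $j\ge1$. Let $z$ be block $j$ of $X$, and let $\eta$ be block $j$ of $e+\phi$. On the earlier blocks, define
$$X'_t=X_t^{<j}-G_jz_t,\qquad\phi'_t=\phi_t^{<j}-G_j\eta_t,\qquad w'_t=w_t^{<j}+G_jS_jz_{t-1}.$$
Direct substitution gives
$$X'_t=\Gamma_{j-1}X'_{t-1}+e^{<j}_t+\phi'_t,\qquad Y_t^{<j}=X'_t-\phi'_t+w'_t.$$

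The registers of block $j$ are i.i.d. Gaussian. For every fixed $U_j$, their $M_{j-1}$ combinations by the rows of $U_j$ are again i.i.d. registers. Each earlier coordinate receives one of these combinations.

The addition to $\phi_t$ uses the last innovation on the line ending at time $t$. The addition to $w_t$ uses the earlier innovations on that line. All the independence requirements are therefore preserved.

Entries of $\eta$ have variance in $[1,2]$. Since $(1-1/\ell_j)^{2\ell_j}\ge1/16$, entries of $E_jS_jz_{t-1}$ have variance at least $(\min\{t,\ell_j\}-1)/64$. Hence (9) is preserved, and **$Y^{<j}$ is a model of the form (8) at level $j-1$**. Its law does not depend on $U_j$.

**Step 4: the removed block is almost independent of the rest.** Fix $a$ and $U_1,\dots,U_{j-1}$. Let $R$ be the observed path of block $j$, with one row per register, and put $\xi=U_jR$. The law of $(Y^{<j},\xi)$ does not depend on $U_j$, and $(I-U_j^TU_j)R$ is independent of this pair. So Lemma 2 applies. We now bound $\mathcal I_j=I(Y^{<j};\xi)$.

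Put
$$h_t=\sum_{k>j}\delta_k^2\min\{t,\ell_k\}.$$
By the choice of $J$, for $t\le n$ the last sum in (9) is at least $h_t-2$.

For a contraction, the linear map from a path to its innovations has norm at most two. The part of a path driven by $e$ therefore has covariance at least $I/4$. The variables $e^{<j}$ and $w^{<j}$ are independent of $\xi$. Combining these facts with (9), we obtain
$$\Sigma_{Y^{<j}\mid\xi}\succeq\tfrac1{64}\operatorname{diag}_t(1+\pi_{j-1}h_t),\qquad\Sigma_\xi\succeq\tfrac1{64}\operatorname{diag}_t(1+\pi_jh_t).\tag{10}$$

The part of $Y_t^{<j}$ that depends on block $j$ is
$$G_jz_t-\sum_{k=0}^{t-1}\Gamma_{j-1}^kG_j\eta_{t-k}.$$
Let $F_{ts}$ be the covariance of $Y_t^{<j}$ with the time-$s$ part of $\xi$.

The first term is correlated with at most one register position at time $s$, and only if $0\le t-s<\ell_j$. It contributes Frobenius norm at most $2\ell_j\delta_j$. In the sum, only $k=t-s$ contributes, with norm at most $\delta_j$, and it vanishes for $k\ge\ell_{j-1}$. Thus $\|F_{ts}\|_F\le\ell_j$, and $F_{ts}=0$ unless $0\le t-s<\ell_j$.

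Using (10) and the monotonicity of $h_t$,
$$2\mathcal I_j=\log\det\big(I+\Sigma_{Y^{<j}\mid\xi}^{-1}F\Sigma_\xi^{-1}F^T\big)\le\operatorname{tr}\big(\Sigma_{Y^{<j}\mid\xi}^{-1}F\Sigma_\xi^{-1}F^T\big)\le\frac{C\ell_j^3}{\pi_{j-1}}\sum_{t\ge1}\frac1{(1+h_t)(1+\pi_jh_t)}.$$
The last sum converges because both factors grow. Its terms with $t\le\ell_{j+1}$ contribute at most $\delta_{j+1}^{-2}\log(1+\ell_{j+1})\le CN_j^{41}$.

For $k>j$ and $\ell_k<t\le\ell_{k+1}$, we have $h_t\ge\ell_k\delta_k^2+t\delta_{k+1}^2$. Therefore
$$\sum_{\ell_k<t\le\ell_{k+1}}h_t^{-2}\le\frac1{\ell_k\delta_k^2\delta_{k+1}^2}=N_k^{-44}.\tag{11}$$
So the remaining terms contribute at most $\pi_j^{-1}\sum_{k>j}N_k^{-44}\le2N_j^{21}$. By (7),
$$\mathcal I_j\le CN_j^{258+46+41}=CN_j^{345},\qquad\frac{\mathcal I_jM_{j-1}}{\sqrt{D_j}}\le CN_j^{-17}.$$
These bounds do not depend on $n$.

By Lemma 2(ii), after averaging over $U_j$, the law of $(Y^{<j},R)$ is within total variation $CN_j^{-8}$ of the product of its marginals. The law of $R$ depends on neither $a$ nor $U_1,\dots,U_{j-1}$.

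Let $\mathrm{TV}_j$ be the distance between the level-$j$ observation laws under the two priors. We have proved
$$\mathrm{TV}_j\le\mathrm{TV}_{j-1}+CN_j^{-8}.$$
For large $N$, this gives $\mathrm{TV}_J\le\mathrm{TV}_0+1/4$.

**Step 5: level zero.** At level zero,
$$Y_t(1)=e_t(1)+w_t(1),\qquad Y_{t+1}(2)=a\big(e_t(1)+\phi_t(1)\big)+e_{t+1}(2)+w_{t+1}(2).$$
These pairs are independent over $t$. The two unpaired observations are independent of them and do not involve $a$.

Changing the sign of $a$ changes only the sign of the correlation $\varrho_t$ of each pair. With $h_t$ defined for $j=0$, we have $|\varrho_t|\le a_0\min\{1,C/(1+h_t)\}$. By (11), the divergence between the two laws is
$$\sum_t\frac{2\varrho_t^2}{1-\varrho_t^2}\le Ca_0^2\sum_{t\ge1}(1+h_t)^{-2}\le Ca_0^2N^2.$$
Choose $a_0=c/N$ so that $\mathrm{TV}_0\le1/4$. Then $\mathrm{TV}_J\le1/2$, and the minimax error for the entry $(2,1)$ is at least $a_0/4$. ∎

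### A.5 Proof of Theorem 5

**Construction.** Fix $\beta\in(1/p,\alpha)$, a large integer $k_0$ and a small $c_0>0$. Put $\ell_j=2^j$, $D_j=k_0\ell_j$ and $\delta_j=c_0\ell_j^{-\beta}$ for $0\le j\le J$, where $4\ell_J\ge n$.

Block $j$ has $D_j$ registers of length $2\ell_j$. Their last $\ell_j$ factors are $((k+1)/k)^\alpha$ for $k=1,\dots,\ell_j$. The output vectors $z_t^j\in\mathbb R^{D_j}$, $t\ge1$, are independent isotropic Gaussians. For $t\ge2\ell_j$, their entries have a common variance $\sigma_j^2\ge\ell_j^{1+2\alpha}$.

Add a white-noise coordinate $u$ and a coordinate
$$y_{t+1}=au_t+\sum_j\langle\theta_j,z_t^j\rangle+e^y_{t+1},\qquad|a|\le c_0,\quad\|\theta_j\|\le2\delta_j.$$
These parameter ranges define a convex set $\mathcal K$ of nilpotent matrices. Its diameter is at most one for small $c_0$.

Write $\Gamma=S+\Delta$, where $\Delta$ is the row of $y$. Then $\Gamma^k=S^k+\Delta S^{k-1}$, so $\|\Gamma^k\|\le2(k+1)^\alpha$. Discarding the levels with $\delta_j\le cr$ shows that the entropy at radius $r\le1$ is at most $Cr^{-1/\beta}\log(C/r)\le C'r^{-p}$.

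**Absorbing the signal.** Let $f_t^0=u_t\mathbf 1_{\{t\ge2\}}$. Given $f^j$, let $h_j$ be the least-norm solution of
$$\langle h_j,z_t^j\rangle=f_t^j,\qquad1\le t<4\ell_j,$$
and put $f_t^{j+1}=f_t^j-\langle h_j,z_t^j\rangle$. By induction, $f^j$ vanishes for $t<2\ell_j$ and is independent of block $j$.

Let $s_j=\sup_t\mathbb E(f_t^j)^2$. A $q\times D$ standard Gaussian matrix $W$ with $D>q+1$ satisfies $\mathbb E(WW^T)^{-1}=I/(D-q-1)$. Normalizing the equations for $h_j$ and applying this formula gives
$$\mathbb E\|h_j\|^2\le\frac{2s_j}{(k_0-4)\sigma_j^2},\qquad s_{j+1}\le\Big(1+\frac2{k_0-4}\Big)s_j.$$
The second bound uses the independence of $z_t^j$ from $(h_j,f^j)$ for $t\ge4\ell_j$. For large $k_0$, uniformly in $J$,
$$\mathbb E\sum_j\frac{D_j\|h_j\|^2}{\delta_j^2}\le C\sum_js_j\ell_j^{2\beta-2\alpha}\le C'.$$

**Comparing two priors.** Draw $\theta_j\sim\mathcal N(0,\delta_j^2I/D_j)$ independently, and reveal the entire paths of $u$ and of all registers. The parameters $(a,\theta)$ and $(0,\theta+ah)$ give the same conditional mean to every observed $y_t$ except $y_2$. By data processing, the divergence between the mixtures for $a$ and for $0$ is at most
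$$\frac{a^2}2\,\mathbb E\Big[u_1^2+\sum_j\frac{D_j\|h_j\|^2}{\delta_j^2}\Big]\le Ca^2.$$
Conditioning each prior on $\mathcal K$ changes its mixture by at most $\sum_je^{-D_j/2}\le1/10$ in total variation. For a small constant $a>0$, the conditioned mixtures are within distance $1/2$. Le Cam's method completes the proof. ∎

## B Proof of corollaries

### B.1 Proof of Corollary 1

For (a), evaluate (2) and apply Theorems 1 and 2.

For (b), Sudakov's inequality [20] shows that a set of width $O(w)$ has entropy $O(w^2/\delta^2)$. For $H(\delta)=4+w^2/\delta^2$, we have $r_n\asymp(w^2/n)^{1/4}$ and $b_n\asymp w\sqrt{\tau/n}$. Theorem 1 gives the upper bound.

With this $H$, each set in Sections A.2 and A.3 has at most $e^{H(\rho)}$ points, in at most two clusters of diameter at most $\rho\le1$. Its width is at most $1+\rho\sqrt{2H(\rho)}\le Cw$. Taking the convex hull changes neither the width nor the diameter. Both lower bounds follow. ∎

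### B.2 Proof of Corollary 2

For $t\le n$,
$$\mathbb E\,x_tx_t^T=\sum_{k<t}\Gamma_\star^k\Sigma_e(\Gamma_\star^k)^T\preceq4n^{2\alpha+1}I.$$
So Theorem 1 applies with $\tau=4n^{2\alpha+1}$, which gives the stated bound.

Now suppose $\alpha=0$ and $H(\delta)=o(\delta^{-2})$. Taking $\delta^2=\eta/n$ in (2) gives $b_n\le4\eta+o(1)$ for every $\eta>0$. Hence $b_n\to0$. Also $r_n\to0$, because $H$ is finite. ∎

## C Proof of auxiliary lemmas

### C.1 Proof of Lemma 1

With sums over $t\in\{2i-2,2i-1\}$, define
$$L_i(B)=\sum_t\big(\|x_{t+1}-Bx_t\|^2-\|e_{t+1}\|^2\big),\qquad V_i(B)=\sum_t\|(\Gamma_\star-B)x_t\|^2.$$
Let $\mathbb E_i$ denote conditional expectation given $x_0,\dots,x_{2i-2}$. Since $\Sigma_e\preceq I$, two applications of the Gaussian moment generating function give $\mathbb E_ie^{-L_i(B)/4+V_i(B)/8}\le1$. By Cauchy–Schwarz,
$$\mathbb E_ie^{-L_i(B)/8}\le\big(\mathbb E_ie^{-V_i(B)/8}\big)^{1/2}\le1-\tfrac1{18}\mathbb E_i\min\{1,V_i(B)\}.$$

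Put $Z_i=\sum_B\mu_i(B)e^{-L_i(B)/8}$, and choose $\bar B\in\mathcal N_\delta$ within distance $\delta$ of $\Gamma_\star$. The product of the $Z_i$ telescopes, so
$$\sum_i(1-Z_i)\le-\log\prod_iZ_i\le H(\delta)+\tfrac18\sum_iL_i(\bar B).$$
By Assumption 2, $\mathbb E\sum_iL_i(\bar B)\le n\tau\delta^2$. Therefore
$$\sum_i\mathbb E\min\{1,V_i(B_i)\}\le18\,(H(\delta)+n\tau\delta^2).\tag{12}$$

Write $\Delta=\Gamma_\star-B_i$, so that $\|\Delta\|\le1$. Then
$$V_i(B_i)=\|p_i\|^2+\|q_i+\Delta p_i+\Delta e_{2i-1}\|^2.$$
The vector $e_{2i-1}$ is symmetric and independent of $\mathcal G_i$. So, with conditional probability at least $1/2$,
$$V_i(B_i)\ge\|p_i\|^2+\|q_i+\Delta p_i\|^2\ge\tfrac13\big(\|p_i\|^2+\|q_i\|^2\big).$$
Hence $\mathbb E\beta_i\le6\,\mathbb E\min\{1,V_i(B_i)\}$, and (12) proves the lemma. ∎

### C.2 Proof of Lemma 2

Whiten $Y$ and the rows of $\xi$ and $R'$. Let $K$ be the resulting cross-covariance of $Y$ and $\xi$. Then $\|K\|<1$ and $2\mathcal I=-\log\det(I-KK^T)$. The law $Q$ is standard Gaussian, and $P_U$ has covariance $I+A_U$, where
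$$A_U=\begin{pmatrix}0&K(U\otimes I)\\(U\otimes I)^TK^T&0\end{pmatrix}.$$
Since $\|A_U\|<1$, the following Gaussian integral converges:
$$\int\frac{dP_U\,dP_{U'}}{dQ}=\det(I-A_UA_{U'})^{-1/2}=\det(I-B)^{-1},\qquad B=K(UU'^T\otimes I)K^T.$$

Put $q=\|UU'^T\|\le1$. Hölder's inequality for Schatten norms gives $|\operatorname{tr}B^l|\le q\operatorname{tr}\big((KK^T)^l\big)$ for every $l\ge1$. Expanding the logarithm of the determinant yields $\det(I-B)^{-1}\le e^{2\mathcal Iq}$. For independent $U$ and $U'$, we conclude that
$$\chi^2(\mathbb EP_U\|Q)\le\mathbb Ee^{2\mathcal Iq}-1.$$

In case (i), $q$ equals one with probability $1/D$ and zero otherwise, which proves the claim.

In case (ii), each of the $M^2$ entries of $UU'^T$ is distributed as a coordinate of a uniform unit vector in $\mathbb R^D$. Its even moments are at most those of $g/\sqrt D$, where $g\sim\mathcal N(0,1)$. Since $q\le\|UU'^T\|_F$, Jensen's inequality shows that the even moments of $2\mathcal Iq$ are at most those of $\theta g$. Finally, $e^x-1\le x+2(\cosh x-1)$ for $x\ge0$, so
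$$\mathbb Ee^{2\mathcal Iq}-1\le\theta+2\big(e^{\theta^2/2}-1\big)\le3\theta.\qquad∎$$
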